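# Solving the Master Problem of Riemannian Pursuit to High Accuracy Is PLS-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian Pursuit solves a sequence of fixed-rank least-squares problems whose rank can be below that of the unknown matrix. We first show that finding an ε-stationary point of such a problem, with ε given in binary, is PLS-complete. This holds for noiseless data and an arbitrarily small restricted isometry constant. When the search rank is one, or one less than the true rank, it holds even if every stationary point, including every saddle, is accepted. We then present the proof, whose main step is that finding any approximate eigenvector of a real symmetric 4-tensor of even dimension is PLS-complete, again with a binary tolerance.

## 1. Accuracy of the Master Problem

Riemannian Pursuit (RP) (Tan et al., 2014) recovers a matrix $\widehat X$ of unknown rank $\widehat r$ from $b=\mathcal A(\widehat X)$. Each iteration raises the search rank $k$ by $\rho$ and applies a Riemannian conjugate gradient method (NRCG) to the *master problem*

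$$\min_{X\in\mathcal M_k} f(X)=\tfrac12\|\mathcal A(X)-b\|^2,\qquad \mathcal M_k=\{X:\operatorname{rank}X=k\}.\tag{1}$$

Theorem 2 in the supplement of that paper states that the Riemannian gradient tends to zero along a subsequence of the NRCG iterates, but gives no rate. Lemmas 5 and 9 there assume that the remaining gradient is small.

Let $\gamma_s$ be the least number with $\big|\|\mathcal A(Z)\|^2-\|Z\|_F^2\big|\le\gamma_s\|Z\|_F^2$ for all $Z$ of rank at most $s$. If these constants are small and $k=\widehat r$, then (1) can be solved at a linear rate (Jain et al., 2010; Wei et al., 2016). Sharp landscape guarantees are known for $k\ge\widehat r$ (Zhang, 2021; McRae & Zhang, 2026). However, RP also visits ranks $k<\widehat r$, where analyses such as that of Jin et al. (2023) need gaps between the singular values of $\widehat X$. We show that restricted isometry alone does not suffice at these ranks. No method reaches gradient norm $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$, unless every problem in the local search class PLS (Johnson et al., 1988) is solvable in polynomial time.

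Earlier hardness results are of three kinds.

- It is NP-hard to decide whether a tensor has a prescribed eigenvalue (Hillar & Lim, 2013), or whether a cubic polynomial has a critical point (Ahmadi & Zhang, 2022). These results do not concern a stationary point that is guaranteed to exist.
- Finding a KKT point of a polynomial over a box is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ (Babichenko & Rubinstein, 2021; Fearnley et al., 2022), even in degree two (Fearnley et al., 2024). This class is believed to be smaller than PLS.
- Closest to our result, Hollender & Zampetakis (2023) prove PLS-completeness of unconstrained stationarity for general smooth functions given by a program.

We obtain PLS-completeness for an explicit, almost perfectly conditioned quadratic on $\mathcal M_k$. The use of a periodic domain comes from Hollender & Zampetakis (2023). Encoding gates by weighted squared residuals follows Fearnley et al. (2024), and repeated squaring is a standard device. The main additional task is to fit the construction into a single quartic form on the sphere without creating even one easy critical point.

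## 2. Main Theoretical Results

We work in the bit model. For $X=USV^{\mathsf T}\in\mathcal M_k$, put $P_U=UU^{\mathsf T}$, $P_V=VV^{\mathsf T}$ and $G=\nabla f(X)$. The Riemannian gradient is $\operatorname{grad}f(X)=P_UG+GP_V-P_UGP_V$.

**Problem MASTER.** The input is a rational $\widehat X\in\mathbb R^{m_1\times m_2}$, a rational $\mathcal A$ with $\gamma_s\le1/2$ for all $s$, a rank $1\le k<\widehat r$, and a rational $\varepsilon>0$ in binary. With $b=\mathcal A(\widehat X)$, the output is any rational $X\in\mathcal M_k$ with $\|\operatorname{grad}f(X)\|_F\le\varepsilon$.

**Proposition 1.** *MASTER belongs to PLS. It can be solved in time polynomial in the input size, $f(0)/\varepsilon^2$ and $f(0)/\sigma^2$, where $\sigma$ is the least nonzero singular value of $\widehat X$.*

**Theorem 1.** *MASTER is PLS-complete. For every fixed $\gamma\in(0,1/2]$, it is PLS-hard on instances with $\gamma_s\le\gamma$ for all $s$, in each of the following cases.*

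*(a) $\widehat X=I_n$ and $k=1$.*

*(b) $\widehat X=I_n$ and $k=\widehat r-1$.*

*(c) $\widehat X=\operatorname{diag}(2I_{k-1},I_n,0_p)$, and the output must also satisfy $f(X)\le\inf_{\mathcal M_k}f+1/4$. Here $k\ge1$ and $p\ge0$ are any polynomially bounded, efficiently computable functions of $n$.*

Case (a) is the first master problem of RP with $\rho=1$. On our instances, the extra condition in (c) holds at every point that is no worse than the rank-$k$ truncated SVD of $\mathcal A^*(b)$. This case also extends to compressed measurements.

**Corollary 1.** *Let $\mathcal B$ be any given rational operator on matrices of the size in (c), with $\gamma_{2k}(\mathcal B)\le1/2$. The reduction for (c) also works with an operator $\mathcal A$ that has only $\widehat r^{\,2}$ more measurements than $\mathcal B$ and satisfies $\gamma_s(\mathcal A)\le\max\{\gamma,\gamma_{2s}(\mathcal B)\}$ for all $s$.*

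Theorem 1 rests on a result about quartic forms $T$ on $\mathbb R^n$. Call a unit vector $x$ *$\varepsilon$-critical* if $\|\nabla T(x)-\langle\nabla T(x),x\rangle x\|\le\varepsilon$. For $\varepsilon=0$, these are the real unit eigenvectors of the symmetric 4-tensor of $T$ (Lim, 2005; Qi, 2005).

**Theorem 2.** *Given a rational quartic form $T$ in an even number of variables and $\varepsilon>0$ in binary, it is PLS-complete to find a nonzero rational $x$ such that $x/\|x\|$ is $\varepsilon$-critical.*

The hard instances have exponentially small tolerances, and Proposition 1 shows that inverse-polynomial accuracy is easy on them. Recovering $\widehat X$ is easy as well. The results therefore limit the rate of the inner solver, and do not say that RP fails to recover.

We make no claim for odd dimension in Theorem 2. There the hairy ball theorem gives a second existence proof, of a kind associated with PPAD (Goldberg & Hollender, 2021), so we do not expect PLS-hardness.

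## 3. Proof of Proposition 1

Suppose that $X$ is rational, has rank at most $k$, and is not a solution. We choose a direction $D$ as follows.

If $\operatorname{rank}X=k$, let $D$ be the larger in norm of $P_UG$ and $GP_V$. Then $\|D\|_F^2\ge\varepsilon^2/2$. If $\operatorname{rank}X<k$, then $\|G\|_F\ge\|X-\widehat X\|_F/2\ge\sigma/2$. In this case let $D$ retain only the entry of $G$ of largest modulus, so that $\|D\|_F^2\ge\sigma^2/(4m_1m_2)$.

In both cases $D$ is rational, $\langle G,D\rangle=\|D\|_F^2$, and $Y=X-D/2$ has rank at most $k$. Moreover,

$$f(Y)\le f(X)-\tfrac12\|D\|_F^2+\tfrac3{16}\|D\|_F^2\le f(X)-\tfrac14\|D\|_F^2.\tag{2}$$

If $f(Y)\le f(0)$, then $\|Y\|_F\le3\|\widehat X\|_F$. Gram–Schmidt gives a rational factorization $Y=LR^{\mathsf T}$ in which the $k$ columns of $L$ are orthogonal and each is zero or has norm in $[1,2]$. We may take $\|R\|_F\le\|Y\|_F$. Since $\log(1/\sigma)$ is polynomially bounded, rounding $L$ and $R$ to a fixed grid with polynomially many bits loses at most half of the decrease in (2).

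Take as feasible solutions the bounded grid pairs with $f(LR^{\mathsf T})\le f(0)$, with cost $f$ and with the rounded step as the only neighbor. This is a PLS problem whose local optima solve MASTER. Starting from zero and summing (2) gives the time bound. □

## 4. Proof of Theorems 1 and 2

### 4.1. Key Lemma

We use one external result. A cut of a weighted graph is *locally maximal* if moving a single vertex cannot increase its weight.

**Lemma 1** (Schäffer & Yannakakis, 1991)**.** *Finding a locally maximal cut in a graph with nonnegative integer weights, given in binary, is PLS-complete.*

### 4.2. Notation

All constructed coefficients are rational, and "compute" means in polynomial time. Within each reduction, $C$ and the factors hidden by $O(\cdot)$ are at most $2^{\mathrm{poly}(\text{input size})}$. When a parameter is being chosen, they may depend on earlier parameters, but not on that one or on later ones. Each "small enough" parameter can thus be taken of the form $2^{-\mathrm{poly}}$.

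Write $\zeta=(\zeta_1,\zeta_2)=(\cos\theta,\sin\theta)\in S^1$, and identify $\mathbb R^2$ with $\mathbb C$. A point of $S^1\times\mathbb R^d$ is *$\varepsilon$-critical* for $h$ if the gradient in $(\theta,x)$ has norm at most $\varepsilon$. A point of $S^1\times[0,1]^d$ is *$\varepsilon$-KKT* if

$$|\partial_\theta h|\le\varepsilon,\qquad \partial_jh\le\varepsilon\ \text{ when }x_j>0,\qquad \partial_jh\ge-\varepsilon\ \text{ when }x_j<1.$$

On $[0,1]^d$ alone we omit the first condition. We need three classes of polynomials.

- A *circuit function* on $S^1\times[0,1]^d$ is an increasing affine function of the output of a circuit with inputs $x_j$. The gates are constants in $[0,1]$, $(1+\zeta_1)/2$, $(1+\zeta_2)/2$, products $ab$, complements $1-a$, and convex combinations. All gate values lie in $[0,1]$.
- A *cylinder quartic* is a polynomial in $(\zeta_1,\zeta_2,x)$ of degree at most four, in which every monomial containing $\zeta_1$ or $\zeta_2$ has degree at most two. It is *coercive* if its part of degree four is at least $\frac12\sum_jx_j^4$.
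- An *admissible* polynomial on $S^1\times\mathbb C^N$ is a real polynomial of degree at most two in $(\zeta,z)$, plus terms $\operatorname{Re}(\alpha z_az_b\bar z_c)$ with $a,b,c$ not all equal.

Finally, split $\{1,\dots,3N\}$ into three consecutive groups of size $N$. Let $S(i)$ be the group that cyclically follows the group of $i$, and put

$$Q_i(z)=\sum_{j,l\in S(i)}\Big(\frac{j+l}2-i\Big)|z_j|^2|z_l|^2,\qquad z\in\mathbb C^{S(i)}\cong\mathbb C^N.\tag{3}$$

The coefficients of $Q_i$ are all at least $1$ if $i\le2N$, and all at most $-1$ otherwise.

### 4.3. Proof of the Theorems

The argument consists of six reductions, which we state here and prove in Section 4.4. The first uses a circle variable to remove every KKT point that does not encode a solution.

**Lemma 2.** *From a weighted graph on $d$ vertices, one can compute a circuit function $h$ on $S^1\times[0,1]^{d+1}$ and $\varepsilon>0$ such that the first $d$ box coordinates of every $\varepsilon$-KKT point are the indicator vector of a locally maximal cut.*

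The next three lower the degree, remove the box, and prescribe the quartic part.

**Lemma 3.** *From a circuit function $h$ and $\varepsilon>0$, one can compute a cylinder quartic $h'$ with additional box variables and $\varepsilon'>0$ such that every $\varepsilon'$-KKT point of $h'$ projects to an $\varepsilon$-KKT point of $h$.*

**Lemma 4.** *From a cylinder quartic $h$ on $S^1\times[0,1]^d$ and $\varepsilon>0$, one can compute a coercive cylinder quartic $F$ on $S^1\times\mathbb R^{2N_0}$ and $\varepsilon'>0$ with the following property. If $(\zeta,x,z)$ is $\varepsilon'$-critical for $F$, where $x\in\mathbb R^d$, then $(\zeta,(\mathbf 1+x)/2)$ is coordinatewise within $1/10$ of an $\varepsilon$-KKT point of $h$.*

**Lemma 5.** *Let $F$ be a coercive cylinder quartic on $S^1\times\mathbb C^{N_0}$ and let $\varepsilon>0$. Let $Q=\sum_{a,b}c_{ab}|z_a|^2|z_b|^2$ on $\mathbb C^N$, where $N=N_0+2N_0^2$ and all $c_{ab}\ge1$. One can compute an admissible $P$ and $\varepsilon'>0$ such that every $\varepsilon'$-critical point of $Q+P$ projects to an $\varepsilon$-critical point of $F$.*

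The fifth joins $3N$ such functions into one form on the sphere.

**Lemma 6.** *From admissible $P_1,\dots,P_{3N}$ and $\varepsilon>0$, one can compute a real quartic form $T$ on $\mathbb C^{3N}=\mathbb R^{6N}$ and $\tau>0$ with the following property. Every $\tau^5$-critical unit vector $x$ has a coordinate with $|x_i|\ge0.9$, and for $y=x_i/|x_i|$ the point $(y^2,\bar y\,x_{S(i)}/\tau)$ is $\varepsilon$-critical for $Q_i+P_i$.*

The last returns to the master problem.

**Lemma 7.** *The problem in Theorem 2 reduces in polynomial time to each of the cases (a), (b) and (c) of Theorem 1.*

*Proof of Theorems 1 and 2.* Apply Lemmas 2, 3 and 4 to a weighted graph to obtain $F$. For $i\le2N$, apply Lemma 5 to $F$ and $Q_i$ to obtain $P_i$. For $i>2N$, apply it to $F$ and $-Q_i$, and negate the resulting polynomial. Then apply Lemma 6 with the least of the $3N$ tolerances.

Let $x$ be any $\tau^5$-critical unit vector of $T$. Take the first $d$ real coordinates of $\bar y\,x_{S(i)}/\tau$ and map each by $t\mapsto(1+t)/2$. By the lemmas, the result is within $1/10$ of the indicator vector of a locally maximal cut. Approximate evaluation and rounding recover that cut in polynomial time.

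Lemma 1 now gives the hardness in Theorem 2, and Lemma 7 gives the hardness in Theorem 1. Membership in PLS follows from Proposition 1 for MASTER, and then from Lemma 7(a) for the problem in Theorem 2. □

### 4.4. Detailed Proof of the Six Reductions

#### 4.4.1. Proof of Lemma 2

Let $V(x)=-\sum_{j<l}w_{jl}(x_j+x_l-2x_jx_l)$, which is minus the cut weight on $\{0,1\}^d$. At each vertex of the cube that is not locally optimal, take the least $j$ whose flip strictly lowers $V$, and call that edge *outgoing*. An edge is *open* if it is outgoing at one of its ends, and *closed* otherwise.

A Boolean circuit of polynomial size, with inputs $(x_l)_{l\ne j}$, decides whether the edge in direction $j$ is closed. Replacing AND by $ab$ and NOT by $1-a$ gives a function $c_j:[0,1]^d\to[0,1]$ that does not depend on $x_j$. It equals $1$ on closed edges and $0$ on open edges in direction $j$.

Choose $\Lambda\ge1$ such that, on the cube, $\Lambda/2$ bounds the absolute values of $V$, its first and second partial derivatives, and the first partial derivatives of all $c_j$. With $b_j=x_j(1-x_j)$, define

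$$q(x)=100\Lambda\sum_{j<l}b_jb_l+\sum_jb_jc_j(x)+\eta V(x),\qquad 0<\eta\le\frac1{100\Lambda}.$$

Then $q(0)=0$ and $q\ge-\eta\Lambda$.

**Lemma 8.** *Every $(\eta/2)$-KKT point of $q$ on $[0,1]^d$ with $q(x)\le1/10$ is a locally optimal vertex.*

*Proof.* Let $v$ be a vertex nearest to $x$. Put $t_j=|x_j-v_j|\le2b_j$ and $B_j=\sum_{l\ne j}b_l$. Let the integer $\Delta_j$ be the change in $V$ when $v_j$ is flipped. Neither $c_j$ nor $\partial_jV$ depends on $x_j$, so

$$\frac{\partial q}{\partial t_j}=(1-2t_j)\big(100\Lambda B_j+c_j(v)\big)+\eta\Delta_j+e_j,\qquad|e_j|\le3\Lambda B_j.\tag{4}$$

At most one $t_j$ exceeds $1/4$, since otherwise $q>3$. If $0<t_j\le1/4$, then (4) and the KKT condition give

$$47\Lambda B_j+c_j(v)/2+\eta\Delta_j\le\eta/2.$$

This is impossible if edge $j$ at $v$ is closed, or open with $\Delta_j\ge1$. So it is the outgoing edge of $v$. The same inequality gives $B_j\le1/47$, so every $t_l$ is at most $1/4$. As $v$ has at most one outgoing edge, at most one coordinate of $x$ is fractional.

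Suppose exactly one coordinate $j$ is fractional. Then $B_j=0$ and $|\partial q/\partial t_j|\le\eta/2$. On an open edge, (4) has modulus at least $\eta$. On a closed edge, (4) forces $t_j>1/4$, and then $q\ge3/16-1/100>1/10$. Both are excluded, so $x=v$.

An outgoing edge at $v$ would have $\partial q/\partial t_j\le-\eta$, contrary to the KKT condition. Hence $v$ is locally optimal. □

It remains to eliminate the KKT points with $q>1/10$. Fix a rational trigonometric polynomial $\psi$ and an absolute constant $c_0\in(0,1/100]$ such that

$$|\psi'|\le1/100,\qquad \psi'(\theta)\le-c_0\ \text{ whenever }\cos\theta-\sin\theta\le6/5.\tag{5}$$

For instance, take $\psi'$ to be a small positive multiple of $(2+\cos\theta-\sin\theta)^J$ minus its mean. The $J$th root of that mean tends to $2+\sqrt2>16/5$, so a large constant $J$ works.

Choose $\eta$ with $\eta\Lambda\le c_0/4$, and let $M\ge1$ bound all $|\partial_jq|$. Put $r(x)=M\sum_jx_j$, $A=1-\cos\theta$ and $\ell=1-\cos\theta+\sin\theta$. For $w\in[0,1]$, define

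$$h(\theta,x,w)=A\,q(x)+\big((\ell+w)^2+\beta\big)\big(r(x)+\beta\big)+\psi(\theta),$$

with $\beta$ small enough and $\varepsilon=\beta^2$.

This is a polynomial of constant degree in the inputs and gate values. It is a circuit function: form its monomials, complement those with negative coefficients, and take a convex combination. With $\xi=\partial_wh=2(\ell+w)(r+\beta)$, we have

$$\partial_\theta h=q\sin\theta+(\sin\theta+\cos\theta)\,\xi+\psi'(\theta).\tag{6}$$

Consider an $\varepsilon$-KKT point.

*Case $0\le\theta\le\pi$.* Here $(\ell+w)^2\ge\ell^2\ge A^2+\sin^2\theta=2A$. Thus $\partial_{x_j}h\ge\beta M>\varepsilon$ for all $j$, which forces $x=0$. Then $q=r=0$, and (5) and (6) give $\partial_\theta h\le10\beta-c_0<-\varepsilon$, a contradiction.

*Case $\pi\le\theta\le3\pi/2$.* Here $\ell\ge0$, $\xi\ge0$ and $\sin\theta,\cos\theta\le0$. So $\partial_\theta h\le c_0/4-c_0<-\varepsilon$, again a contradiction.

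*Case $3\pi/2\le\theta\le2\pi$.* Here $-1<\ell\le0$, so $\xi\le0$ at $w=0$ and $\xi\ge0$ at $w=1$. The KKT condition in $w$ therefore gives $|\xi|\le\varepsilon$. It follows that $(\ell+w)^2\le\beta$ and

$$|q\sin\theta+\psi'(\theta)|\le3\varepsilon.$$

Since $q\sin\theta\le c_0/4$, (5) forces $\cos\theta-\sin\theta>6/5$. Hence $|\sin\theta|\ge1/5$, $A\ge1/50$, and $|q|\le5(1/100+3\varepsilon)\le1/10$. Finally, $|\partial_{x_j}h-A\,\partial_jq|\le2\beta M$, so $x$ is a KKT point of $q$ with tolerance $50(\varepsilon+2\beta M)\le\eta/2$. Lemma 8 completes the proof. □

#### 4.4.2. Proof of Lemma 3

After rescaling $\varepsilon$, we may assume that $h$ is the value of the last gate. Replace each gate $g$ by $\sigma+(1-2\sigma)g$. This changes the gradient of the output by $O(\sigma)$, which is at most $\varepsilon/2$ for $\sigma$ small enough. The new gates $g_1,\dots,g_J$ take values in $[\sigma,1-\sigma]$ whenever their inputs lie in $[0,1]$.

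Give gate $c$ a variable $z_c\in[0,1]$, and put

$$e_c=z_c-g_c(\zeta,x,z_1,\dots,z_{c-1}),\qquad h'=\sum_ce_c^2+\eta z_J,\qquad\varepsilon'=\eta^2,$$

with $\eta$ small enough. Then $h'$ is a cylinder quartic.

At an $\varepsilon'$-KKT point, we claim that $0<z_c<1$ and $e_c=O(\eta)$ for all $c$. If this holds for the later gates, then $\partial h'/\partial z_c=2e_c+O(\eta)$. At $z_c=1$ we would have $e_c\ge\sigma$, and at $z_c=0$ we would have $e_c\le-\sigma$. Both violate the KKT condition. So $z_c$ is interior, $|\partial h'/\partial z_c|\le\varepsilon'$, and $e_c=O(\eta)$. The hidden factor grows by at most a polynomial factor per gate, so the claim follows by backward induction.

Now use $(\theta,x,e)$ as coordinates, and write $h'=\|e\|^2+\eta H(\theta,x,e)$. The derivatives of $h'$ in $(\theta,x)$ at fixed $e$ differ from those at fixed $z$ by $O(\varepsilon')$. Thus $\nabla_{\theta,x}H(\theta,x,e)$ satisfies the KKT inequalities with tolerance $O(\eta)$.

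The vector $z$ is within $O(\eta)$ of the exact gate values, and both lie in the unit box. By the chain rule, $\nabla_{\theta,x}H(\theta,x,e)=\nabla_{\theta,x}H(\theta,x,0)+O(\eta)$. Since $H(\theta,x,0)$ is the output of the modified circuit, the lemma follows. □

#### 4.4.3. Proof of Lemma 4

Rescale the box to $[-1,1]^d$, adjusting $\varepsilon$ accordingly. For each coordinate of $x$, denoted $z_0$, introduce its own variables $z_1,\dots,z_s$, and put

$$W=\sum_{j=1}^{s+1}a_j^2,\qquad a_j=z_{j-1}^2-z_j,\qquad z_{s+1}=0.$$

Let $F$ be $t\,h$ plus the sum of these $d$ copies of $W$. Choose the parameters in the following order.

1. Take $\nu\le1/10$ so that moving each coordinate by at most $\nu$ within $[-2,2]^d$ changes $\nabla h$ by at most $\varepsilon/2$.
2. Take $t$ so that $t|\partial_jh|\le\nu(1+\|x\|_\infty^3)/28$ everywhere, and the quartic part of $th$ has modulus at most $\frac12\sum_jx_j^4$.
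3. Take an odd, polynomially bounded $s$ with $4\cdot6^se^{-\nu2^s}\le t\varepsilon/4$.
4. Take $\varepsilon'\le\nu$ small enough.

The quartic part of $W$ is $\sum_{j=0}^sz_j^4$. So $F$ is coercive, and its number of variables $d(s+1)$ is even.

Consider an $\varepsilon'$-critical point, and let $Z$ be the largest modulus of a coordinate. The derivative in that coordinate gives $4Z^3\le6Z^2+2Z+(1+Z^3)+1$, so $Z<3$. Within each chain,

$$|t\,\partial_{z_0}h+4z_0a_1|\le\varepsilon',\qquad|a_j-2z_ja_{j+1}|\le\varepsilon'\quad(1\le j\le s).\tag{7}$$

We draw three conclusions.

*First, $a_j\ge-O(\varepsilon')$ for all $j$.* We have $a_{s+1}=z_s^2\ge0$. If $a_j<0$, then $z_j>0$, and (7) gives $-a_j\le6\max(-a_{j+1},0)+\varepsilon'$. Backward induction proves the claim.

*Second, $|z_0|<1+\nu$.* Otherwise (7) and $t|\partial_{z_0}h|\le\nu$ give $a_1\le\nu$. Then $z_1=z_0^2-a_1\ge1+\nu$, and (7) gives $a_2\le\nu$. Continuing along the chain yields $z_{s+1}\ge1+\nu$, which is false.

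*Third, $|z_0|\le1-\nu$ implies $|\partial_{z_0}h|\le\varepsilon/2$.* By (7), $z_j(1+2a_{j+1})$ is within $\varepsilon'$ of $z_{j-1}^2$. The first conclusion then gives $|z_j|\le z_{j-1}^2+O(\varepsilon')$, and hence $|z_s|\le e^{-\nu2^s}+O(\varepsilon')$. Using (7) again,

$$|a_1|\le6^sz_s^2+O(\varepsilon')\le6^se^{-\nu2^s}+O(\varepsilon').$$

The claim follows from the choice of $s$.

Now replace each coordinate with $|z_0|>1-\nu$ by its sign, which moves it by at most $\nu$. Before the move, the first conclusion and (7) give $\operatorname{sign}(z_0)\,\partial_{z_0}h\le\varepsilon/2$. Also $|\partial_\theta h|\le\varepsilon'/t\le\varepsilon/2$. By the choice of $\nu$, the new point is $\varepsilon$-KKT. □

#### 4.4.4. Proof of Lemma 5

For $z\in\mathbb C^{N_0}$, let $m(z)\in\mathbb C^{2N_0^2}$ list all products $z_az_b$ and $z_a\bar z_b$. We treat $z$ and $m$ as real vectors. The real coordinates of $m$ span all real quadratic forms in $z$. Hence we can write

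$$F=m^{\mathsf T}K_1m+2m^{\mathsf T}Lz+F_2(\zeta,z),\qquad Q(z,0)=m^{\mathsf T}K_0m,$$

where $K_1$ is symmetric, $\deg F_2\le2$, and $K_0$ is diagonal with entries $c_{ab}/2$. Choose $t>0$ with $K=K_0-tK_1\succeq I/4$.

Write the remaining $2N_0^2$ complex coordinates as $\kappa w$, with $0<\kappa\le1$, and define

$$P=w^{\mathsf T}K^{-1}w-2w^{\mathsf T}m+2t\,w^{\mathsf T}K^{-1}Lz+t^2z^{\mathsf T}L^{\mathsf T}K^{-1}Lz+tF_2.$$

Its cubic terms are multiples of $\operatorname{Re}(\bar w_cz_az_b)$ and $\operatorname{Re}(w_cz_b\bar z_a)$, so $P$ is admissible. Completing the square gives

$$Q+P=tF+e^{\mathsf T}K^{-1}e+R,\qquad e=w-Km+tLz,\qquad R=Q(z,\kappa w)-Q(z,0).\tag{8}$$

Set $\varepsilon'=\kappa^2$. Since $\kappa\le1$, an $\varepsilon'$-critical point is also $\varepsilon'$-critical in the coordinates $(\theta,z,w)$. We first bound it independently of $\kappa$.

Give $z$ weight one and $w$ weight two. Let $\varrho^4=\|z\|^4+\|w\|^2$ and $\mathcal E=z\cdot\nabla_z+2w\cdot\nabla_w$. The polynomial $R$ has nonnegative coefficients in the squared moduli, so $\mathcal ER\ge0$. The other two terms in (8) do not involve $\kappa$, and their part of weight four is

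$$t\,m^{\mathsf T}K_1m+(w-Km)^{\mathsf T}K^{-1}(w-Km).$$

By coercivity, this is at least $\varrho^4/C$. Their remaining terms have weight at most three. Therefore

$$\varrho+2\varrho^2\ge\mathcal E(Q+P)\ge\varrho^4/C-C(1+\varrho^3),$$

and $\varrho=O(1)$.

It follows that $\nabla R=O(\kappa^2)$. The $w$-derivative of (8) then gives $e=O(\kappa^2)$, and its $(\theta,z)$-derivative gives $\nabla F=O(\kappa^2)$. Take $\kappa$ small enough. □

#### 4.4.5. Proof of Lemma 6

*Construction.* Define a symmetric $3N\times3N$ matrix $g$ by

$$g_{ij}=\frac{i+j}2\ \text{ if $i,j$ lie in the same group},\qquad g_{ij}=g_{ji}=i\ \text{ if }j\in S(i).$$

Put $p_j=|x_j|^2$ and $T_0(x)=\sum_{j,l}g_{jl}p_jp_l$. Next we build real quartic forms $T_i(x_i,x_{S(i)})$ with

$$T_i(y,u)=\tau^4P_i(y^2,\bar yu/\tau)\qquad\text{for }|y|=1.\tag{9}$$

To do so, expand $P_i$ in $z,\bar z,\zeta,\bar\zeta$. A monomial of degree $j\le3$ in $(z,\bar z)$ becomes $\tau^{4-j}$ times a monomial of degree $j$ in $(u,\bar u)$ times a power of $y$ or $\bar y$. By admissibility, this power is at most $4-j$ and has the parity of $4-j$. Multiplying by a power of $|y|^2$ brings the total degree to four.

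Let $T=T_0+\sum_{i=1}^{3N}T_i$. The coefficients of $T-T_0$ are $O(\tau)$. Let $x$ be a $\tau^5$-critical unit vector, with $\tau$ small enough.

*Step 1: $x$ is close to a coordinate circle.* The $j$th complex coordinate of $\nabla T_0$ is $4(gp)_jx_j$. Eliminating the Lagrange multiplier gives

$$|(gp)_j-(gp)_l|\sqrt{p_jp_l}=O(\tau)\qquad\text{for all }j,l.\tag{10}$$

Suppose $j\ne l$ lie in one group. Let $\pi$ be the total $p$-mass of that group and $\pi'$ the mass of the next. Then $(gp)_j-(gp)_l=(j-l)(\pi/2+\pi')$, so (10) gives $\min(p_j,p_l)=O(\tau^{1/2})$.

Let $a<b<c$ index the largest masses in the three groups. Up to errors $O(\tau^{1/2})$,

$$\begin{aligned}(gp)_c-(gp)_b&=(c-a)p_a+(c-b)p_c,\\(gp)_c-(gp)_a&=(c-a)p_a+(b-a)p_b,\\(gp)_b-(gp)_a&=(b-a)p_b-(c-b)p_c.\end{aligned}$$

By (10), the first two lines show that $\min(p_b,p_c)$ and $\min(p_a,p_c)$ are $O(\tau^{1/4})$. So either $p_a$ and $p_b$ are both $O(\tau^{1/4})$, or $p_c$ is. In the latter case, the third line gives $\min(p_a,p_b)=O(\tau^{1/8})$. In all cases, some index $i$ has $p_i=1-O(\tau^{1/8})$.

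*Step 2: the form near that circle.* Write $x=(x_i,u,v)$ with $u=x_{S(i)}$. Put $U=\|u\|$, $V=\|v\|$ and $D=\max(U,\tau)$. Use the chart $x_i=y\sqrt{1-U^2-V^2}$, where $y=(\cos\varphi,\sin\varphi)$. The gradient of $T$ in $(\varphi,u,v)$ is $O(\tau^5)$. We claim that

$$T=i+\Psi(y,u)+\sum_{j\notin S(i)\cup\{i\}}2(g_{ij}-i)|v_j|^2+R,\qquad\Psi=Q_i(u)+T_i(y,u),\tag{11}$$

where

$$\begin{aligned}\nabla_vR&=O\big((U^2+V^2+\tau)V+\tau D^3\big),\\ \nabla_uR&=O(V^2+\tau D^3),\\ \partial_\varphi R&=O(V^2+\tau D^5).\end{aligned}\tag{12}$$

There are three contributions to $R$, and differentiating each gives (12).

- On the sphere, $T_0-i=\sum_{j,l}(g_{jl}-i)p_jp_l$, and $g_{ij}=i$ for $j\in S(i)\cup\{i\}$. So $T_0$ contributes a quartic form in $(u,v)$ whose monomials have degree at least two in $v$.
- A monomial of $T_l$, with $l\notin\{0,i\}$, has coefficient $O(\tau)$. If it does not contain $x_i$ or $\bar x_i$, it is quartic in $(u,v)$. Otherwise $i\in S(l)$, and all its other variables belong to $v$. Admissibility bounds its degree in $(x_i,\bar x_i)$ by two, so it has degree at least two in $v$.
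- The difference $T_i(x_i,u)-T_i(y,u)$ is a sum of terms of degree $j\le3$ in $u$, with coefficients $O(\tau^{4-j})$, each multiplied by $(1-U^2-V^2)^{(4-j)/2}-1$.

*Step 3: rescaling.* The coefficients of $|v_j|^2$ in (11) have modulus at least one, and $U,V$ are small by Step 1. The $v$-derivative of (11) therefore gives $V=O(\tau D^3)$. The $u$-derivative then gives $\nabla_u\Psi=O(\tau D^3)$.

By (3), $|Q_i(u)|\ge U^4$, so Euler's identity gives $\|\nabla Q_i(u)\|\ge4U^3$. Also $\nabla_uT_i(y,u)=O(\tau D^2)$. Hence $U^3=O(\tau D^2)$, that is, $D=O(\tau)$. Substituting this in (12), we obtain

$$\nabla_u\Psi=O(\tau^4),\qquad\partial_\varphi\Psi=O(\tau^5).$$

By (9), $\Psi=\tau^4(Q_i+P_i)(y^2,z)$ with $z=\bar yu/\tau=O(1)$. The first estimate gives $\nabla_z(Q_i+P_i)=O(\tau)$. The second, with the chain rule, gives $\partial_\theta(Q_i+P_i)=O(\tau)$. For $\tau$ small enough, the gradient has norm at most $\varepsilon$. □

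#### 4.4.6. Proof of Lemma 7

Let $T$ be a quartic form on $\mathbb R^n$, $n\ge2$. Choose a quadratic form $B$ on $n\times n$ matrices with $B(uu^{\mathsf T})=T(u)$. For a matrix $Z$ of the size of $\widehat X$, let $Z_\circ$ be its block in the position of $I_n$. Put

$$\mathcal L(Z)=Z_\circ-\frac{\operatorname{tr}Z_\circ}{n-1}I_n\ \text{ in (a) and (c)},\qquad\mathcal L(Z)=-Z_\circ\ \text{ in (b)}.$$

Let $\mathcal T$ be the self-adjoint operator with $\langle Z,\mathcal TZ\rangle=B(\mathcal L(Z))$. Take $\mathcal A=\mathrm{Id}+\delta\mathcal T$ and tolerance $\delta^2$, with $\delta$ small enough. Then $\gamma_s=O(\delta)\le\gamma$ for all $s$, and

$$f(X)=\tfrac12\|X-\widehat X\|_F^2+\delta B\big(\mathcal L(X-\widehat X)\big)+\tfrac{\delta^2}2\|\mathcal T(X-\widehat X)\|_F^2.\tag{13}$$

Let $X=USV^{\mathsf T}\in\mathcal M_k$ satisfy $\operatorname{grad}f(X)=O(\delta^2)$. Since $X$ lies in its own tangent space, pairing the gradient with $X$ shows that $X=O(1)$. By (13), the tangent component of $X-\widehat X$ is then $O(\delta)$, so

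$$US-\widehat XV=O(\delta),\qquad VS-\widehat XU=O(\delta).$$

Subtracting gives $(\widehat X+s_jI)(u_j-v_j)=O(\delta)$ for each singular triple. As $\widehat X\succeq0$, we get $s_j(u_j-v_j)=O(\delta)$. So $X$ is symmetric up to $O(\delta)$.

Also $X=\widehat XP_V+O(\delta)$, so $P_V$ commutes with $\widehat X$ up to $O(\delta)$. The distinct eigenvalues of $\widehat X$ differ by at least one. Discarding the off-diagonal blocks of $P_V$ and rounding its eigenvalues therefore gives an orthogonal projection $\Pi$ of rank $k$ with

$$\Pi\widehat X=\widehat X\Pi,\qquad X=X_0+O(\delta),\qquad X_0=\widehat X\Pi.$$

In (a), $\Pi=uu^{\mathsf T}$ for a unit vector $u$. In (b), $\Pi=I-uu^{\mathsf T}$. In (c), let $k_2\le k-1$ and $k_1\le k-k_2$ be the ranks of $\Pi$ on the blocks $2I_{k-1}$ and $I_n$. Then

$$f(X)=2(k-1-k_2)+\tfrac12(n-k_1)+O(\delta).$$

The main term equals $(n-1)/2$ at $(k_2,k_1)=(k-1,1)$, and is at least $n/2$ otherwise. The extra condition in (c) implies $f(X)\le(n-1)/2+1/3$. Hence $\Pi_\circ=uu^{\mathsf T}$ for a unit vector $u$. In all three cases, $\mathcal L(X_0-\widehat X)=uu^{\mathsf T}$.

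Let $\Omega$ be skew-symmetric, supported on the block of $I_n$, with operator norm at most one. The curve $e^{t\Omega}Xe^{-t\Omega}$ stays in $\mathcal M_k$, so the derivative of $f$ along it at $t=0$ is $O(\delta^2)$. The first term of (13) is constant on this curve, and the last has derivative $O(\delta^2)$. Dividing by $\delta$ and replacing $X$ by $X_0$ in the middle term gives

$$\frac{d}{dt}\Big|_{t=0}T(e^{t\Omega}u)=O(\delta).$$

Every unit vector orthogonal to $u$ has the form $\Omega u$, so $u$ is $O(\delta)$-critical.

Finally, the rational matrix $\mathcal L(X-\widehat X)$ is within $O(\delta)$ of $uu^{\mathsf T}$. Its longest column, after normalization, is within $O(\delta)$ of $\pm u$. For $\delta$ small enough, that column solves the problem in Theorem 2. □

## 5. Proof of Corollary 1

Split each matrix $Z$ into blocks $Z_{11},Z_{12},Z_{21},Z_{22}$, padded with zeros, where $Z_{11}$ is the leading $\widehat r\times\widehat r$ block. Define

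$$\mathcal A(Z)=\big((\mathrm{Id}+\delta\mathcal T)Z_{11},\ \mathcal B(Z-Z_{11})\big).$$

Since $\operatorname{rank}(Z-Z_{11})\le2\operatorname{rank}Z$, the bound on $\gamma_s(\mathcal A)$ follows.

Let $X$ be a solution with tolerance $\delta^2$, and put $Y=X_{12}+X_{21}$. Scaling the trailing rows and columns preserves rank, so $Y+2X_{22}$ is tangent at $X$. The derivative of $f$ in this direction is

$$\begin{aligned}\langle\mathcal B(Y+X_{22}),\mathcal B(Y+2X_{22})\rangle&=\|\mathcal B(Y+\tfrac32X_{22})\|^2-\tfrac14\|\mathcal B(X_{22})\|^2\\&\ge\tfrac12\|X-X_{11}\|_F^2,\end{aligned}$$

because both $Y+\frac32X_{22}$ and $X_{22}$ have rank at most $2k$. By stationarity, the same derivative is at most $2\delta^2\|X-X_{11}\|_F$. So $\|X-X_{11}\|_F\le4\delta^2$.

The value and gradient of $f$ at $X$ therefore differ from those of (13) by $O(\delta^2)$. We still have $\inf_{\mathcal M_k}f\le(n-1)/2+O(\delta)$, so the proof of Lemma 7 applies. □
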